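\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\row}{row}

\title{Distributed Observers for Discrete-Time LTI Systems\\ by a Dimension Count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a noise-free discrete-time linear time-invariant (LTI) system measured by sensors on a fixed directed graph. Mitra and Sundaram proved that if the system is detectable from every source component of the graph, then all sensors can track the state while storing only a state estimate and exchanging it once per time-step. We give a short, self-contained proof. The observer is built by one greedy rule: a node takes on a new linear function of the state whenever it can predict that function from its own measurements and from functions that it or its neighbors already hold. A dimension count shows that the rule cannot stop too early. The argument uses no canonical form, pole placement or stability theory for cascades. Applying the rule in a particular order yields the update equations of Mitra and Sundaram, and so proves their theorem exactly as stated.
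\end{abstract}

\section{Introduction}
When a large process is monitored by scattered sensors, typically none of them sees enough to reconstruct the state, and each can talk to only a few others. The standard model is the plant
\begin{equation}
x[k+1]=Ax[k],\qquad x[k]\in\mathbb{R}^n,\quad k=0,1,2,\dots,
\label{plant}
\end{equation}
together with $N$ sensors, of which the $i$-th measures
\begin{equation}
y_i[k]=C_ix[k],\qquad C_i\in\mathbb{R}^{r_i\times n}.
\label{meas}
\end{equation}
The sensors communicate over a fixed directed graph, and each must estimate all of $x[k]$. Mitra and Sundaram \cite{MS} showed that observers of dimension $n$ suffice under a detectability condition that is also necessary (Condition~\ref{cond} below). Our \textbf{objective} is to prove their theorem from an induction and the rank--nullity formula.

Section~\ref{sec:model} states the problem and reviews earlier proofs. Section~\ref{sec:prelim} contains the dimension count, and Section~\ref{sec:example} shows the idea on an example. Section~\ref{sec:main} constructs the observer and proves that it converges. Section~\ref{sec:MS} specializes the construction to the update rules of \cite{MS}, and Section~\ref{sec:concl} concludes.

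\section{System Model}
\label{sec:model}
\subsection{Notation}
The graph is $\mathcal{G}=(\mathcal{V},\mathcal{E})$ with $\mathcal{V}=\{1,\dots,N\}$. The set $\mathcal{N}_i$ consists of $i$ itself and the nodes that transmit to $i$. For $\mathcal{S}\subseteq\mathcal{V}$, the matrix $C_{\mathcal{S}}$ stacks the $C_i$ with $i\in\mathcal{S}$, and $C=C_{\mathcal{V}}$.

A row $g\in\mathbb{R}^{1\times n}$ stands for the linear function $gx$ of the state. We write $\row(M)$ for the span of the rows of $M$. A subspace $R\subseteq\mathbb{R}^{1\times n}$ is \emph{invariant} if $RA\subseteq R$. The matrix $A$ may be singular.

\subsection{Problem Formulation}
Node $i$ holds an estimate $\hat x_i[k]\in\mathbb{R}^n$, with error $e_i[k]=\hat x_i[k]-x[k]$.

\begin{definition}[Distributed Observer]
Update rules for the estimates form a distributed observer if $e_i[k]\to0$ for every node $i$, whatever the initial state and the initial estimates.
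\end{definition}

\begin{problem}
\label{prob}
Find a distributed observer in which $\hat x_i[k+1]$ is a fixed linear function of $y_i[k]$ and of the estimates $\hat x_l[k]$, $l\in\mathcal{N}_i$.
\end{problem}

\subsection{Related Work}
Park and Martins \cite{PM} identified the condition under which distributed observers exist. Their construction, like that of Wang and Morse \cite{WM}, draws on decentralized control theory and enlarges the state of some observers.

Mitra and Sundaram \cite{MS} solved Problem~\ref{prob} under the same condition. Their proof performs $N$ successive observable decompositions and applies pole placement to each resulting block. It then orders the nodes along a spanning tree for each block, computes the spectrum of a stacked error matrix containing Kronecker products, and links the blocks by input-to-state stability. The same decomposition underlies the extension in \cite{MRBS} to time-varying graphs and finite-time convergence. Del Nozal et al.\ \cite{dN} instead decompose the state at each node according to the number of hops needed to observe it, and stabilize the blocks so obtained. This permits a distributed design.

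Other direct constructions address different settings. Rego et al.\ \cite{Rego} use Gramian-type weights, assuming an invertible $A$, an observable pair $(A,C)$ and a strongly connected graph. The method of Han et al.\ \cite{Han} relies on high coupling gains in continuous time, and that of Wang et al.\ \cite{WLMA} uses several exchanges per time-step. Recent discrete-time designs go through the Jordan form \cite{FVGY} or iterated semidefinite programming \cite{ZYFC}, subject to their own solvability conditions.

We borrow two ideas. The first, from \cite{MS}, is that each piece of information should travel away from its origin and never be fed back. The second is the classical construction of a centralized deadbeat observer from nested subspaces. In particular, Lemma~\ref{lem:count} is a dual form of the dimension argument used for a single sensor in the proof of \cite[Lemma~1]{Tuna}.

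\subsection{Summary of Contributions}
Our contribution is to grow such subspaces at all nodes together, one row at a time, treating what a neighbor already knows as one more measurement. Local observer design and the routing of information, which are separate tasks in \cite{MS}, then become a single operation. Each row becomes exact after finitely many time-steps, so there are no coupled error dynamics to stabilize.

Theorem~\ref{thm:main} solves Problem~\ref{prob} in this way under Condition~\ref{cond}. Singular plants, unobservable stable modes and graphs that are not strongly connected need no separate treatment. Even the existence of a centralized Luenberger observer is not assumed: it is the case $N=1$. Theorems~\ref{thm:MS} and~\ref{thm:general} then recover Theorems~1 and~2 of \cite{MS}, with their hypotheses and update rules unchanged.

\section{Preliminaries}
\label{sec:prelim}
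\begin{definition}[Source Component]
A source component is a strongly connected component of $\mathcal{G}$ that no edge enters from outside.
\end{definition}

Since the strongly connected components form an acyclic graph, every node can be reached from some source component, and hence from each node of that component.

\begin{condition}
\label{cond}
The pair $(A,C_{\mathcal{S}})$ is detectable for every source component $\mathcal{S}$.
\end{condition}

No distributed observer exists without this condition \cite{PM}. Detectability means that $\ker C_{\mathcal{S}}$ contains no complex eigenvector of $A$ with eigenvalue $|\lambda|\ge1$. We use it only in the form
\begin{equation}
v[k+1]=Av[k]\ \text{ and }\ C_{\mathcal{S}}v[k]=0\ \text{ for all }k\ge m
\quad\Longrightarrow\quad v[k]\to0.
\label{detect}
\end{equation}
Indeed, the complex span of these $v[k]$ lies in $\ker C_{\mathcal{S}}$ and is mapped into itself by $A$, so all eigenvalues of $A$ on it have modulus less than one.

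\begin{lemma}
\label{lem:count}
Let $K\subseteq W\subseteq R$ be spaces of rows, with $R$ invariant. If no $g\in R\setminus K$ satisfies $gA\in W$, then $K=W$ and $K$ is invariant.
\end{lemma}

\begin{proof}
The space $P=\{g\in R: gA\in W\}$ is the kernel of a linear map $R\to R/W$, so $\dim P\ge\dim W$. By hypothesis $P\subseteq K\subseteq W$. Hence $P=K=W$, and $KA=PA\subseteq W=K$.
\end{proof}

\section{Illustrative Example}
\label{sec:example}
Let $A=\operatorname{diag}(1,2,2)$, and let two nodes that hear each other measure $y_1=x_1+x_2$ and $y_2=x_2+x_3$. The plant is not detectable from either node alone. The functions $\alpha=x_1+x_2/2$, $\beta=x_1+x_2/4$ and $\gamma=(x_2+x_3)/2$ determine $x$ and satisfy
\[
\alpha[k+1]=y_1[k]=3\alpha[k]-2\beta[k],\qquad
\beta[k+1]=\alpha[k],\qquad
\gamma[k+1]=y_2[k]=2\gamma[k].
\]
Consider the following rules, where the subscript of an estimate names the node holding it:
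\begin{align*}
&1.\quad \hat\alpha_1[k+1]=y_1[k], &&4.\quad \hat\beta_2[k+1]=\hat\alpha_1[k],\\
&2.\quad \hat\beta_1[k+1]=\hat\alpha_1[k], &&5.\quad \hat\gamma_2[k+1]=y_2[k],\\
&3.\quad \hat\alpha_2[k+1]=3\hat\alpha_1[k]-2\hat\beta_1[k], &&6.\quad \hat\gamma_1[k+1]=2\hat\gamma_2[k].
\end{align*}
Each rule copies a true identity, and reads only a measurement or estimates from earlier rules. The estimate in rule $t$ is therefore exact for $k\ge t$. In the general case, we keep writing rules of this kind until no new one can be written.

\section{Estimation Scheme for Systems and Graphs Satisfying Condition~\ref{cond}}
\label{sec:main}
\subsection{Observer Design}
During the design, each node $i$ keeps a list of linearly independent rows, initially empty. Let $K_i$ be the span of its current list, and let
\[
W_i=\row(C_i)+\sum_{l\in\mathcal{N}_i}K_l .
\]
Thus $K_i$ is what node $i$ holds and $W_i$ is what it can read. Since $i\in\mathcal{N}_i$, we have $K_i\subseteq W_i$.

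\medskip
\noindent\textbf{Step.} Choose a node $i$ and a row $g\notin K_i$ with $gA\in W_i$. Write $gA=aC_i+\sum_{l\in\mathcal{N}_i}h_l$ with $a\in\mathbb{R}^{1\times r_i}$ and $h_l\in K_l$. Adopt the rule
\begin{equation}
g\,\hat x_i[k+1]=a\,y_i[k]+\sum_{l\in\mathcal{N}_i}h_l\,\hat x_l[k],
\label{step}
\end{equation}
and then append $g$ to the list of node $i$.

\medskip
\noindent\textbf{Completion.} After the last step, extend each list to a basis of $\mathbb{R}^{1\times n}$. The extra rows are not counted in $K_i$. For each extra row $g$ of node $i$, adopt the rule
\begin{equation}
g\,\hat x_i[k+1]=gA\,\hat x_i[k].
\label{open}
\end{equation}

At most $nN$ steps are possible. The rules prescribe $g\hat x_i[k+1]$ for all $g$ in a basis, so they define $\hat x_i[k+1]$ in the form required by Problem~\ref{prob}. The design is done once; at run-time all rules are executed simultaneously at every $k$.

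\subsection{Error Dynamics}
\begin{lemma}
\label{lem:error}
Complete the design after any number $m$ of steps. Then $ge_i[k]=0$ for every node $i$, every $g\in K_i$ and every $k\ge m$. If moreover $K_i$ is invariant and contains $\row(C_{\mathcal{S}})$ for some detectable pair $(A,C_{\mathcal{S}})$, then $e_i[k]\to0$.
\end{lemma}

\begin{proof}
Suppose step $t$ appends $g$ at node $i$. Rule \eqref{step} holds with $x$ in place of every estimate, so
\[
g\,e_i[k+1]=\sum_{l\in\mathcal{N}_i}h_l\,e_l[k].
\]
Each $h_l$ is a combination of rows appended at node $l$ before step $t$ (and is zero if $t=1$). Induction on $t$ gives $ge_i[k]=0$ for $k\ge t$, which proves the first claim.

For the second, let $k\ge m$. The equation $ge_i[k+1]=gAe_i[k]$ holds for $g\in K_i$ because both sides vanish, and for the extra rows by \eqref{open}. Hence $e_i[k+1]=Ae_i[k]$. Also $C_{\mathcal{S}}e_i[k]=0$ by the first claim, so \eqref{detect} applies.
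\end{proof}

\subsection{Analysis of the Estimation Scheme}
\begin{theorem}
\label{thm:main}
Let $(A,C)$ and $\mathcal{G}$ satisfy Condition~\ref{cond}. Take steps in any order until none is possible, and complete the design. Then rules \eqref{step} and \eqref{open} form a distributed observer.
\end{theorem}

\begin{proof}
Since no step is possible, Lemma~\ref{lem:count} applies to $K_i\subseteq W_i\subseteq\mathbb{R}^{1\times n}$ for every $i$. So $K_i$ is invariant and equals $W_i$. In particular it contains $\row(C_i)$ and every $K_l$ with $l\in\mathcal{N}_i$. Following paths, we obtain $K_i\supseteq\row(C_{\mathcal{S}})$ for a source component $\mathcal{S}$ from which $i$ can be reached. Lemma~\ref{lem:error} gives $e_i[k]\to0$.
\end{proof}

\begin{remark}
If $(A,C_{\mathcal{S}})$ is observable for every source component, then every $K_i$ ends as the whole space, and all estimates are exact for $k\ge nN$.
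\end{remark}

\section{Estimation Scheme with the Update Rules of Mitra and Sundaram}
\label{sec:MS}
The main theorem of \cite{MS} concerns update rules of a specific form, with scalar consensus weights. We first describe these rules, and then observe that they arise from one ordering of the steps above. No further convergence argument is needed.

\subsection{The Update Rules}
Let $R_0=\{0\}$, and let $R_j$ be the smallest invariant space containing $R_{j-1}$ and $\row(C_j)$. Let the rows of $T_j$ be a basis of any complement of $R_{j-1}$ in $R_j$, and those of $T_{\mathcal{U}}$ a basis of any complement of $R_N$ in $\mathbb{R}^{1\times n}$. Some of these matrices may be empty. Expanding in the resulting basis defines matrices $A_{jl}$, $C_{jl}$, $A_l$ and $A_{\mathcal{U}}$ by
\begin{equation}
T_jA=\sum_{l\le j}A_{jl}T_l,\qquad
C_j=\sum_{l\le j}C_{jl}T_l,\qquad
T_{\mathcal{U}}A=A_{\mathcal{U}}T_{\mathcal{U}}+\sum_{l\le N}A_lT_l .
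\label{blocks}
\end{equation}
These are exactly the multi-sensor observable canonical decompositions of \cite{MS}.\footnote{There, the basis must satisfy \eqref{blocks} with every pair $(A_{jj},C_{jj})$ observable. Given \eqref{blocks}, we have $C_jA^s\equiv C_{jj}A_{jj}^sT_j$ modulo the rows of $T_1,\dots,T_{j-1}$, for all $s\ge0$. By induction on $j$, all these pairs are observable if and only if the rows of $T_1,\dots,T_j$ span $R_j$ for every $j$.} In the coordinates $\hat z_i^{(j)}=T_j\hat x_i$ and $\hat z_{i\mathcal{U}}=T_{\mathcal{U}}\hat x_i$, the rules of \cite{MS} at node $i$ are
\begin{align}
\hat z_i^{(i)}[k+1]&=\sum_{l\le i}A_{il}\hat z_i^{(l)}[k]
 +L_i\Big(y_i[k]-\sum_{l\le i}C_{il}\hat z_i^{(l)}[k]\Big),\label{luen}\\
\hat z_i^{(j)}[k+1]&=A_{jj}\sum_{l\in\mathcal{N}_i}w^j_{il}\hat z_l^{(j)}[k]
 +\sum_{l<j}A_{jl}\hat z_i^{(l)}[k]\qquad(j\ne i),\label{cons}\\
\hat z_{i\mathcal{U}}[k+1]&=A_{\mathcal{U}}\hat z_{i\mathcal{U}}[k]+\sum_{l\le N}A_l\hat z_i^{(l)}[k].\label{unobs}
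\end{align}

\subsection{Analysis for Strongly Connected Graphs}
\begin{theorem}[{\cite[Theorem~1]{MS}}]
\label{thm:MS}
Let $\mathcal{G}$ be strongly connected and let Condition~\ref{cond} hold, that is, let $(A,C)$ be detectable. Then there are gains $L_i$, and weights $w^j_{il}\ge0$ with $\sum_{l\in\mathcal{N}_i}w^j_{il}=1$, for which \eqref{luen}--\eqref{unobs} form a distributed observer.
\end{theorem}

\begin{proof}
For $j=1,\dots,N$ in turn, we take steps that raise every $K_i$ from $R_{j-1}$ to $R_j$. If $T_j$ is empty, there is nothing to do.

\emph{Node $j$.} For as long as possible, take steps at node $j$ of the form
\[
g=uT_j\notin K_j,\qquad gA=aC_j+h,\quad h\in K_j .
\]
Afterwards no $g\in R_j\setminus K_j$ has $gA\in\row(C_j)+K_j$, because subtracting its component in the invariant space $R_{j-1}\subseteq K_j$ would give another such step. By Lemma~\ref{lem:count} with $R=R_j$, the space $K_j$ is invariant and contains $\row(C_j)$, so $K_j=R_j$. The coefficient rows $u$ of these steps therefore form a basis, and we define $L_j$ by $uL_j=a$. The adopted rules \eqref{step} then say
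\[
T_j\hat x_j[k+1]=T_jA\hat x_j[k]+L_j\big(y_j[k]-C_j\hat x_j[k]\big),
\]
which by \eqref{blocks} is \eqref{luen}.

\emph{The other nodes.} While some node has $K_i=R_{j-1}$, strong connectivity provides such a node $i$ with a neighbor $p\in\mathcal{N}_i$ that has $K_p=R_j$. In the identity
\[
T_jA=A_{jj}T_j+\sum_{l<j}A_{jl}T_l,
\]
the rows of the first term lie in $K_p$ and those of the sum lie in $K_i$. So node $i$ can append the rows of $T_j$, and \eqref{step} becomes \eqref{cons} with $w^j_{ip}=1$ and the other weights zero.

Finally, complete every list with the rows of $T_{\mathcal{U}}$, so that \eqref{open} is \eqref{unobs}. Each $K_i=R_N$ is invariant and contains $\row(C)$, and Lemma~\ref{lem:error} gives $e_i[k]\to0$.
\end{proof}

\begin{remark}
The weights obtained here are supported on trees, as in \cite{MS}. The gains are of deadbeat type, whereas the longer analysis in \cite{MS} accepts any $L_j$ for which $A_{jj}-L_jC_{jj}$ is stable. That freedom is not part of the theorem, but it can be useful when there is noise.
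\end{remark}

\subsection{Extension to General Directed Networks}
Theorem~\ref{thm:main} already covers every graph satisfying Condition~\ref{cond}. The version stated in \cite{MS} follows from Theorem~\ref{thm:MS} by the reduction indicated there.

\begin{theorem}[{\cite[Theorem~2]{MS}}]
\label{thm:general}
Let Condition~\ref{cond} hold. Let each source component run \eqref{luen}--\eqref{unobs}, formed from its own sensors, and let every other node run $\hat x_i[k+1]=A\sum_{l\in\mathcal{N}_i}w_{il}\hat x_l[k]$. Then there are gains, and nonnegative weights summing to one in each rule, that give a distributed observer.
\end{theorem}

\begin{proof}
A source component receives nothing from outside, so Theorem~\ref{thm:MS} applies to it. Let every other node $i$ put weight one on its predecessor $p$ along a shortest path from the union of the source components. Then $e_i[k+1]=Ae_p[k]$, and $e_i[k]\to0$ by induction on the length of that path.
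\end{proof}

\section{Conclusions and Future Work}
\label{sec:concl}
For a noise-free discrete-time LTI plant and a fixed graph satisfying Condition~\ref{cond}, two facts account for the existence of a distributed observer of dimension $n$. A quantity predicted from exact quantities becomes exact, and a node that can predict nothing new already holds an invariant space containing everything it can read. Any order of the design steps works. We have not studied numerical conditioning or sensitivity to noise, and it would be useful to know which choices of rows and order are best in those respects.

\end{document}
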